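# LDPC Codes Reach the Shannon Limit of Many-User CDMA with i.i.d. Signatures at Moderate Spectral Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hsieh and Venkataramanan proposed a many-user CDMA scheme in which all users share one binary linear code, each user has one signature sequence, and the receiver runs approximate message passing (AMP). We ask how far its version with i.i.d. signatures can be improved by changing the code. We construct LDPC codes that, with their belief propagation denoiser, attain the Shannon limit at every spectral efficiency up to an explicit constant. This constant provably exceeds 3/2 bits per channel use and is numerically 1.72. We also prove an upper bound, at every signal-to-noise ratio, for all binary linear codes and all Lipschitz denoisers. Numerically, it rules out the Shannon limit above 2.20 bits, and our lower and upper bounds at high signal-to-noise ratio are 2.4 and 2.61 bits. Throughout, the number of users tends to infinity with the code and the number of iterations fixed. The construction requires large payloads and low code rates.

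## 1 Introduction

In the $L$-user Gaussian multiple access channel, the receiver observes
$$\mathbf y=\sum_{\ell=1}^L\mathbf c_\ell+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n),$$
where each codeword $\mathbf c_\ell$ carries $k$ bits with energy $kE_b$, and $N_0=2\sigma^2$. In the many-user regime [2, 3], $L$ and $n$ grow proportionally. The spectral efficiency is $S=kL/n$, and the total signal-to-noise ratio (SNR) is $P=2SE_b/N_0$. A vanishing per-user error probability requires
$$S\le \tfrac12\log_2(1+P),\tag{1}$$
which we call the Shannon limit.

**Coded CDMA.** In the scheme of [1], all users apply the same binary linear code, and each spreads all of its code bits with a single signature. There are no user-specific interleavers or powers. The decoder is AMP, with belief propagation (BP) as its denoiser. With i.i.d. signatures and standard LDPC codes, [1] finds a gap to the converse bounds that widens with the SNR, and narrows it by spatially coupling the signatures. This leaves open how much of the gap is forced by the i.i.d. signatures.

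The usual way to close such a gap is to match the mean squared error (MSE) curve of the code to that of the detector. Reusing one signature makes this harder. Each code position has its own interference level, which depends only on the MSE at that position. Decoding one part of the codeword therefore removes no interference from the rest, and the matching has to hold position by position.

### 1.1 Main contributions

All results concern i.i.d. signatures and AMP decoding, with $L\to\infty$ taken first and no limit on the payload.

- For $P$ up to an explicit constant $P_1>7$, LDPC codes with the BP denoiser of [1] attain (1) in bit error rate. Linear subcodes of them attain it in user error rate (Theorem 1). This determines the optimal tradeoff of the scheme on a range that includes $S<1$, which [1] singles out as the practical one.
- Theorem 1 follows from an achievability bound that holds at every SNR (Theorem 2). Its codes are built so that the information bits in each parity check are decoded at widely different speeds.
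- For every binary linear code and all Lipschitz denoisers, we bound $S$ by an explicit function of $P$ that stays bounded as $P\to\infty$ (Theorem 3). Some restriction on $P$ in Theorem 1 is therefore necessary.

Our bounds do not determine the optimal tradeoff at every SNR.

### 1.2 Related work

**Other architectures.** The limit (1) can be approached by time division, by unequal powers [4], or by coupling the users' transmissions [5, 6]. Our question is whether it can be reached with none of these.

**Matched codes.** Area theorems [7] show that AMP [8] and interleave-division multiple access [9] attain capacity provided that the codes have a prescribed MSE curve. Such curves have been realized by multilayer superposition coding [8] and by power-allocated sparse regression codes [10]. The binary LDPC codes in [8, 9] are matched numerically. These works track one noise level per codeword, so only the average MSE has to be matched. For two users, spatially coupled LDPC codes have been found numerically to approach capacity [11].

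**Techniques.** Our codes are multi-edge-type LDGM codes [12]. The Gaussian behaviour of messages at high-degree nodes is familiar from Raptor codes [13], and the idea of a seeded decoding wave comes from spatial coupling [14, 15]. The proof of Theorem 1 solves a scaling problem of Sinkhorn type [16] under a monotonicity constraint. Theorem 3 combines an area argument with concavity of mutual information [17] and the matroid base polytope [18]. Other information inequalities valid for all linear codes appear in [19, 20]. Those compare two fixed channels, whereas Lemma 4 concerns a path of SNR vectors.

### 1.3 Notation

Information is measured in nats and $S$ in bits. We write $H_b$ for binary entropy, $\odot$ for the entrywise product, and
$$\theta=\frac{P}{1+P}.$$
Let $I(s)$ and $\mathrm{mmse}(s)$ be the mutual information and minimum MSE of a uniform $x\in\{\pm1\}$ observed as $\sqrt s\,x+Z$, where $Z\sim\mathcal N(0,1)$. For $q\in[0,1)$, define $\gamma(q)$ by
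$$\mathrm{mmse}(\gamma(q))=1-q .$$
Since $2I'=\mathrm{mmse}$ [21], we have
$$\int_0^q\gamma=2I(\gamma(q))-(1-q)\gamma(q),\qquad \int_0^1\gamma=2\ln2.\tag{2}$$

## 2 Concatenated scheme and AMP decoder

Fix a binary linear code of length $d$ and dimension $k$, written over $\{\pm1\}$. Each code bit is a linear form in the information bits. The code is *projective* if these forms are nonzero and distinct. The channel output is
$$\mathbf Y=\mathbf A\mathbf X+\boldsymbol{\mathcal E}\in\mathbb R^{\tilde n\times d},\qquad \tilde n=n/d.$$
The rows of $\mathbf X\in\{\pm1\}^{L\times d}$ are independent uniform codewords, and $\mathbf A$ has i.i.d. $\mathcal N(0,1/\tilde n)$ entries. We let $L/\tilde n\to\beta$, so that
$$S=\beta k/d,\qquad P=\beta/\sigma^2.$$

Given Lipschitz denoisers $\eta_t:\mathbb R^d\to\mathbb R^d$ acting on rows, AMP starts from $\mathbf X^0=\mathbf 0$ and $\mathbf Z^{-1}=\mathbf 0$ and computes
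$$\mathbf Z^t=\mathbf Y-\mathbf A\mathbf X^t+\frac1{\tilde n}\mathbf Z^{t-1}\Big[\sum_\ell\eta_{t-1}'(\mathbf r_\ell^{t-1})\Big]^{\!\top},\qquad \mathbf R^t=\mathbf X^t+\mathbf A^{\!\top}\mathbf Z^t,\qquad \mathbf X^{t+1}=\eta_t(\mathbf R^t).$$

**State evolution.** Let $\mathbf x$ be a uniform codeword and let $\boldsymbol\xi^t\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^t)$ be independent of it, where
$$\boldsymbol\Sigma^0=\sigma^2\mathbf I+\beta\,\mathbb E[\mathbf x\mathbf x^{\!\top}],\qquad \boldsymbol\Sigma^{t+1}=\sigma^2\mathbf I+\beta\,\mathbb E[\mathbf e^t(\mathbf e^t)^{\!\top}],\qquad \mathbf e^t=\eta_t(\mathbf x+\boldsymbol\xi^t)-\mathbf x.\tag{3}$$
For fixed $t$, the empirical law of the row pairs $(\mathbf x_\ell,\mathbf r_\ell^t)$ converges almost surely to that of $(\mathbf x,\mathbf x+\boldsymbol\xi^t)$; see [1, Theorem 1] and [22]. So for any decision rule whose regions have boundaries of measure zero, the limiting bit and user error rates are its error probabilities on $\mathbf x+\boldsymbol\xi^t$. All error rates below are these limits.

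Let $S_{\rm lin}(P)$ be the supremum of those $S$ with the following property. For every $\epsilon>0$, some binary linear code, denoisers, iteration $t$ and decision rule give user error rate at most $\epsilon$, at SNR $P$ and spectral efficiency at least $S$.

**BP denoiser.** On input $\mathbf r$, the denoiser of [1] sends the log-likelihood ratios (LLRs) $2r_j/\Sigma^t_{jj}$ as the messages of round 0. It then runs $\mathcal R$ sum-product rounds and outputs $\tanh(\Lambda_j/2)$, where $\Lambda_j$ is the final LLR of bit $j$. It is Lipschitz, since each update is 1-Lipschitz in each incoming LLR. Like the posterior mean, it is *equivariant*: $\eta(\mathbf c\odot\mathbf r)=\mathbf c\odot\eta(\mathbf r)$ for all codewords $\mathbf c$.

The next lemma is the usual all-ones codeword argument [12].

**Lemma 1.** *Let $\eta$ be equivariant, let $\boldsymbol\xi$ have independent centered Gaussian entries, and put $\mathbf e=\eta(\mathbf x+\boldsymbol\xi)-\mathbf x$. Then $\mathbf x\odot\mathbf e$ is independent of $\mathbf x$, and $\mathbb E[e_ie_j]=0$ whenever bits $i$ and $j$ have different forms.*

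*Proof.* We have $\mathbf e':=\mathbf x\odot\mathbf e=\eta(\mathbf 1+\mathbf x\odot\boldsymbol\xi)-\mathbf 1$, and $\mathbf x\odot\boldsymbol\xi$ is independent of $\mathbf x$. Hence $\mathbb E[e_ie_j]=\mathbb E[x_ix_j]\,\mathbb E[e'_ie'_j]$. The first factor vanishes when the forms differ. ∎

For a projective code with the BP denoiser, every $\boldsymbol\Sigma^t$ is therefore diagonal. The SNRs $s_j^t=1/\Sigma^t_{jj}$ satisfy
$$s_j^0=\frac\theta\beta,\qquad s_j^{t+1}=\frac1{\beta\big(1/P+\mathbb E[(e_j^t)^2]\big)},\tag{4}$$
and the MSE may be computed with $\mathbf x=\mathbf 1$.

## 3 Achievable and unachievable spectral efficiencies

### 3.1 Achievability with the BP denoiser

Call $S$ *BP-achievable* at $P$ if both of the following hold for every $\epsilon>0$.

**(a)** There are integers $T,\mathcal R$ and LDPC codes of arbitrarily large dimension, with fixed rate, bounded degrees and girth above $4\mathcal R$, with this property. At spectral efficiency $S$, AMP with the $\mathcal R$-round BP denoiser gives every code bit an error rate at most $\epsilon$ in iteration $T$.

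**(b)** Some linear subcode of an LDPC code has user error rate at most $\epsilon$ at spectral efficiency at least $S$. It is decoded by AMP with the BP denoiser, followed by one hard-decision decoding step.

Define $P_1$ by
$$\frac1{P_1}=\sup_{s>0}\Big\{-\frac{d}{ds}\big[s\,\mathrm{mmse}(s)\big]\Big\}.\tag{5}$$

**Theorem 1 (Shannon limit).** *If $0<P\le P_1$, every $S<\frac12\log_2(1+P)$ is BP-achievable, and*
$$S_{\rm lin}(P)=\tfrac12\log_2(1+P).$$
*Moreover $P_1>7$, so this covers all spectral efficiencies up to $3/2$.*

The proof is in Section 5.2. It specializes a more general bound. A *profile* is a nondecreasing integrable function $f:[0,1)\to[0,\infty)$ that is not identically zero. Put
$$\Phi_r(f)=r\int_0^1a^{r-1}f(a)\,da,\qquad K_f(q)=\sum_{r\ge1}\frac{\theta^rq^{r-1}}{\Phi_r(f)}.\tag{6}$$
The laws $ra^{r-1}da$ increase stochastically with $r$, so $0<\Phi_1\le\Phi_2\le\cdots$. Thus $K_f$ is positive and continuous on $[0,1]$.

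**Theorem 2 (Achievability at any SNR).** *If a profile $f$ satisfies*
$$f(q)K_f(q)\ge S_0\,\gamma(q)\qquad\text{for all }q\in[0,1),\tag{7}$$
*then every $S\in(0,S_0)$ is BP-achievable at $P$.*

The proof is in Section 5.1. In the construction, an information bit with MSE $1-q$ receives an SNR of about $f(q)K_f(q)/S$ from its checks, and needs $\gamma(q)$ to make progress. Termwise integration shows that every profile satisfies
$$\int_0^1fK_f=\sum_{r\ge1}\frac{\theta^r}r=\ln(1+P).\tag{8}$$
By (2), a profile that gives equality in (7) attains the Shannon limit.

Let $K_f^\infty$ denote the series in (6) with $\theta=1$.

**Corollary 1 (High SNR).** *If the profile $f$ equals 1 on some interval $[a,1)$, then*
$$\liminf_{P\to\infty}S_{\rm lin}(P)\ge S_f:=\inf_{0<q<1}\frac{f(q)K_f^\infty(q)}{\gamma(q)}.$$

The proof is in Section 5.3. The choice $f\equiv1$ gives $1/\max_s s\,\mathrm{mmse}(s)$, the noiseless AMP threshold of uncoded CDMA.

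### 3.2 A converse for all linear codes

Define
$$\overline S(P)=\inf_{0<q<1}\frac{-\ln(1-\theta q)}{\int_0^q\gamma}.\tag{9}$$

**Theorem 3 (Converse).** *Consider any binary linear code, any Lipschitz denoisers and any fixed iteration $t$. The error rate $p$ of any decision rule, averaged over the $k$ information bits, satisfies*
$$2H_b(p)\ge\int_0^q\gamma+\frac{\ln(1-\theta q)}S\qquad\text{for all }q\in(0,1).\tag{10}$$
*Consequently $S_{\rm lin}(P)\le\overline S(P)$.*

The proof is in Section 5.4. Letting $q\to1$ in (9) recovers (1). Any fixed $q$ gives a bound that stays finite as $P\to\infty$.

### 3.3 Numerical values

The table evaluates the scalar formulas above. The decimals are not certified, and no proof uses them.

| Quantity | Value |
|---|---|
| $P_1$ | 9.8 |
| Shannon limit at $P_1$ | 1.72 bits |
| SNR above which $\overline S(P)<\frac12\log_2(1+P)$ | 20.1 |
| Shannon limit at that SNR | 2.20 bits |
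| $S_f$ for $f\equiv1$ (uncoded) | 2.09 bits |
| $S_f$ for $f(q)=\min(1,q/0.57)$ | 2.4 bits |
| $\lim_{P\to\infty}\overline S(P)$ | 2.61 bits |

Each upper bound can be checked at a single $q$, using (2):

- For 2.61, take $\gamma(q)=3$, where $\mathrm{mmse}\approx0.1243$ and $2I\approx1.172$.
- For 2.20, take $\gamma(q)=4.5$, where $\mathrm{mmse}\approx0.05128$ and $2I\approx1.2952$.

The ratio $-\ln(1-\theta q)/\ln(1+P)$ decreases in $P$. So once $\overline S$ falls below the Shannon limit, it stays below.

## 4 Construction of the outer code

### 4.1 From a decoding schedule to a code

Fix an integer $D\ge2$ and a target level $\rho\in(0,1)$. A *schedule* consists of:

- a finite set $V$ of bit types with positive integer weights $\pi_v$, and a subset $V_0$ of seed types;
- finitely many check types $c$, each with a set $\partial c\subset V$ of $D$ members and a mass $w_c\ge0$;
- nondecreasing levels $q_v(0),\dots,q_v(T)$, with $q_v\equiv\rho$ for seeds, and $q_v(0)=0$, $q_v(T)=\rho$ otherwise.

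The schedule is *valid* if, whenever $q_v(t+1)>q_v(t)$,
$$\sum_{c:\,v\in\partial c}\frac{w_c}{\pi_v}\cdot\frac{\prod_{u\in\partial c\setminus v}q_u(t)}{1+1/P-\prod_{u\in\partial c}q_u(t)}>\gamma\big(q_v(t+1)\big).\tag{11}$$
Let $\Gamma$ be the least integer with $1-e^{-\Gamma\theta\rho/2}>\rho$. The *cost* of the schedule is
$$W=\frac{\sum_cw_c+\Gamma\,\pi(V_0)}{\pi(V)},\qquad\text{where }\pi(U)=\sum_{v\in U}\pi_v.$$

**Lemma 2.** *Suppose that a valid schedule has $SW<1$. Then there are an integer $\mathcal R$ and systematic projective LDPC codes of arbitrarily large dimension, with fixed rate, bounded degrees and girth above $4\mathcal R$, such that:*

1. *each parity bit is a sum of at most $D$ information bits;*
2. *at spectral efficiency $S$, in iteration $T$ of AMP with the BP denoiser, each information bit has MSE at most $1-\rho$ and each parity bit has MSE at most $1-\rho^D$.*

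*Proof.* **The graph.** Increase the masses slightly to positive rationals, keeping $SW<1$. Let $\Delta\ge2$ be a large integer that makes every $\Delta w_c/\pi_v$ an integer.

Form a bipartite multigraph with $\pi_v$ information bits of type $v$ and $\Delta w_c$ checks of type $c$. Join each such check to one bit of each type in $\partial c$, so that every bit of type $v\in\partial c$ meets $\Delta w_c/\pi_v$ of them. For each seed type $v$, add $\Delta\Gamma\pi_v$ checks of degree two, with $2\Delta\Gamma$ of their edges at each bit of type $v$.

Pass to a finite covering graph of girth above $4\mathcal R$, with $\mathcal R$ chosen below. Such covers exist because free groups are residually finite, and disjoint copies make them arbitrarily large. Finally, attach one new parity bit to each check.

Every check contains at least two information bits, and two checks share at most one. The code is therefore projective. Also $d/k=1+\Delta W$, so for large $\Delta$,
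$$\beta=S(1+\Delta W)\le\Delta,\qquad \theta/\Delta\le s_j^t\le P/\beta=O(1/\Delta).$$

**Messages.** By the girth condition, each message is an exact LLR in the code defined by its computation tree, and the messages entering a node are independent given $\mathbf x=\mathbf 1$. Call $\mathbb E\tanh^2(\Lambda/2)$ the *quality* of an LLR $\Lambda$. It equals one minus the MSE of $\tanh(\Lambda/2)$. Quality cannot decrease when observations are added or SNRs are raised. By (4) and induction, $s_j^t$ is nondecreasing in $t$.

Consider a check whose parity bit has SNR $s$. The quality of its message to an information bit is $1-\mathrm{mmse}(s)$ times the product of the qualities from its other information bits. Comparison with the linear estimator gives $1-\mathrm{mmse}(s)\ge s/(1+s)$.

We need two estimates for the quality $p$ of a sum of check messages $\Lambda_i$ entering a bit, in terms of their qualities $p_i$. The first is
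$$p\ge1-\exp\Big(-\tfrac12\sum_ip_i\Big).\tag{12}$$
Indeed, $\mathbb Ee^{-\Lambda/2}=\mathbb E\,\mathrm{sech}(\Lambda/2)$ is multiplicative over independent sums, and it lies between $1-p$ and $\sqrt{1-p}$ for an LLR of quality $p$.

The second holds as $\Delta\to\infty$, uniformly over covers, rounds and iterations:
$$p=1-\mathrm{mmse}\Big(\sum_ip_i\Big)+o(1).\tag{13}$$
To prove it, note that $|\Lambda_i|$ is at most the magnitude of the channel LLR of the parity bit, which is $\mathcal N(2s,4s)$ with $s=O(1/\Delta)$. There are $O(\Delta)$ terms, so $\sum p_i=O(1)$ and $\sum\mathbb E\Lambda_i^4=O(1/\Delta)$. The LLR symmetry identity $\mathbb E\Lambda=\mathbb E[\Lambda\tanh(\Lambda/2)]$ gives
$$\mathbb E\Lambda_i=2p_i+O(\mathbb E\Lambda_i^4),\qquad \mathrm{Var}\,\Lambda_i=4p_i+O(\mathbb E\Lambda_i^4).$$
Take any sequence of instances with $\Delta\to\infty$ and $\sum p_i\to\lambda$. The sum converges in law to $\mathcal N(2\lambda,4\lambda)$, by Lyapunov's theorem if $\lambda>0$ and trivially if $\lambda=0$. This limit has quality $1-\mathrm{mmse}(\lambda)$. Since $\sum p_i$ is bounded, (13) follows by passing to subsequences.

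**Seeds.** In iteration 0, let $p^{(r)}$ be the least quality of a message sent by a seed bit in round $r$. Then $p^{(0)}\ge\theta/(\Delta+1)$. Applying (12) to the added checks of degree two gives
$$p^{(r+1)}\ge1-\exp\Big(-\frac{(2\Delta\Gamma-1)\,\theta\,p^{(r)}}{2(\Delta+1)}\Big)\ge1-e^{-\Gamma\theta p^{(r)}/2}.$$
The last map is increasing and concave, fixes 0, and sends $\rho$ above $\rho$. Hence $p^{(r)}\ge\rho$ for all $r\ge r_0$, where $r_0$ does not depend on the cover. Set $\mathcal R=r_0+T+1$.

**Induction.** We claim that in iteration $t\le T$, every message sent by a bit of type $v$ in rounds $r_0+t,\dots,\mathcal R$ has quality at least $q_v(t)$. We have shown this for $t=0$.

Assume it for some $t<T$. The output for a parity bit $j$ of type $c$ then has quality at least $\prod_{u\in\partial c}q_u(t)$. By (4),
$$s_j^{t+1}\ge\frac1{\Delta\big(1+1/P-\prod_{u\in\partial c}q_u(t)\big)}.$$
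By monotonicity, the bounds $q_u(t)$ on the messages still hold in iteration $t+1$. This settles the types whose level does not change.

For any other type $v$, consider a round $r\ge r_0+t+1$. The qualities of the check messages entering a bit of type $v$, with any one omitted, sum to at least the left side of (11) minus $O(1/\Delta)$. There are finitely many inequalities (11), and all are strict. So (13) gives the claim for $t+1$ once $\Delta$ is large.

The claim for $t=T$ gives both MSE bounds. The parameters are chosen in the order $\Delta$, then $\mathcal R$, then the cover. ∎

### 4.2 A schedule with many time scales

We now arrange that the members of each check advance at very different speeds. The fastest one finishes while the others hardly move, then the next one finishes, and so on.

**Lemma 3.** *Let $0=a_0<\dots<a_M=\rho$, and let $\alpha_1,\dots,\alpha_D$ be i.i.d. on $\{0,\dots,M-1\}$. Put $\Pi_0=1$ and $\Pi_j=a_{\alpha_1}\cdots a_{\alpha_j}$. Suppose that for $0\le l<M$,*
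$$\mathbb P(\alpha_1\le l)\sum_{j=1}^D\mathbb E\,\frac{\rho^D\Pi_{j-1}}{1+1/P-\rho^D\Pi_{j-1}a_l}>S\,\gamma(a_{l+1}).\tag{14}$$
*Then there is a valid schedule with $SW<1$.*

*Proof.* Choose $S'>S$ and an integer $B>M$ such that (14) still holds with $S'/(1-M/B)$ in place of $S$. Let $G$ and $J$ be large integers, and put $T=JB^G$.

**Bit types.** These are the integer pairs $(g,i)$ with $1\le g\le G$ and $-M<i<T/B^g$. Type $(g,i)$ has weight $B^g$. Its *nominal level* at time $t$ is $a_l$, where $l$ is $\lfloor t/B^g\rfloor-i$ clipped to $[0,M]$. The types with
$$D\le g\le G-D+1,\qquad 0\le i\le T/B^g-M$$
follow their nominal levels, which run from 0 at time 0 to $\rho$ at time $T$. All other types are seeds. Every level is thus at least the nominal one.

**Check types.** These are the triples $(g,\tau,\boldsymbol\alpha)$ with $D\le g\le G$, integer $0\le\tau<T$ and $\boldsymbol\alpha\in\{0,\dots,M-1\}^D$. The mass is $\mathbb P(\boldsymbol\alpha)/S'$. For $1\le j\le D$, the $j$th member is
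$$\big(g-j+1,\ \lfloor\tau/B^{g-j+1}\rfloor-\alpha_j\big).$$
Its nominal level at time $\tau$ is $a_{\alpha_j}$.

**Validity.** A non-seed type $v=(g,i)$ moves from $a_l$ to $a_{l+1}$ just after time $t=(i+l+1)B^g-1$. Fix $j$, and fix $\boldsymbol\alpha$ with $\alpha_j\le l$. Then $v$ is the $j$th member of $(g+j-1,\tau,\boldsymbol\alpha)$ for the $B^g$ values of $\tau$ with $\lfloor\tau/B^g\rfloor=i+\alpha_j$.

These values all lie in $[0,t]$, and at least $(1-M/B)B^g$ of them satisfy $t-\tau\ge MB^{g-1}$. For such a $\tau$, at time $t$:

- each member $j'<j$ has level at least $a_{\alpha_{j'}}$;
- each member $j'>j$ has reached $\rho$, since it advances at least once every $B^{g-1}$ steps.

The levels of the members other than $v$ therefore have product at least $\rho^D\Pi_{j-1}$. Each term of (11) increases with this product. Sum over $j$ and $\boldsymbol\alpha$, using the independence of $\alpha_j$ and $\Pi_{j-1}$. The left side of (11) is then at least $(1-M/B)/S'$ times the left side of (14), which proves validity.

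**Cost.** We have $\pi(V)\ge GT$, $\sum_cw_c\le GT/S'$ and $\pi(V_0)\le2DT+2MGB^G$. Hence
$$W\le\frac1{S'}+\Gamma\Big(\frac{2D}G+\frac{2M}J\Big)<\frac1S$$
for large $G$ and $J$. ∎

## 5 Proofs of theorems

### 5.1 Proof of Theorem 2

By (7), $f>0$ on $(0,1)$. Let $\rho\to1$, and put
$$\nu=f(\rho),\qquad M=D=\Big\lceil\sqrt{\nu/(1-\rho)}\,\Big\rceil.$$
Since $(1-\rho)\nu\le\int_\rho^1f\to0$, we have
$$D(1-\rho)\to0,\qquad D/\nu\to\infty,\qquad D\to\infty.\tag{15}$$
In Lemma 3, take $a_l=l\rho/M$ and $\mathbb P(\alpha_1\le l)=f(a_{l+1})/\nu$.

The profile $\tilde f(a)=\nu\,\mathbb P(a_{\alpha_1}\le a)$ equals $f(a_{l+1})$ on $[a_l,a_{l+1})$ and $\nu$ on $[\rho,1)$. Therefore
$$\int_0^1|\tilde f-f|\le\frac\nu M+\int_\rho^1f\to0,$$
and $\Phi_r(\tilde f)\to\Phi_r(f)$ for each $r$. Integration by parts gives
$$\mu_r:=\mathbb E\,a_{\alpha_1}^r=1-\Phi_r(\tilde f)/\nu.$$

Use the expansion $u/(1+1/P-uq)=\sum_{r\ge1}\theta^ru^rq^{r-1}$ and the identity $\mathbb E\,\Pi_{j-1}^r=\mu_r^{j-1}$. The left side of (14) becomes $f(a_{l+1})\tilde K(a_l)$, where
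$$\tilde K(q)=\sum_{r\ge1}\theta^rq^{r-1}\,\frac{\rho^{rD}(1-\mu_r^D)}{\Phi_r(\tilde f)}.$$
By (15), $\rho^{rD}\to1$ and $\mu_r^D\le e^{-D\Phi_r(\tilde f)/\nu}\to0$ for each $r$. The $r$th term is at most $\theta^r/\Phi_1(\tilde f)$, so $\tilde K\to K_f$ uniformly on $[0,1]$. As $K_f$ is positive and uniformly continuous, (7) gives
$$f(a_{l+1})\tilde K(a_l)\ge(1-o(1))\,S_0\,\gamma(a_{l+1})$$
uniformly in $l$. Thus (14) holds for $\rho$ near 1.

**Bit errors.** Apply Lemmas 3 and 2, and decide each bit by the sign of its BP output. These outputs are nonzero real-analytic functions, so the decision boundaries have measure zero. A wrong sign has squared error at least 1. Each bit therefore has error rate at most $1-\rho^D\le D(1-\rho)\to0$, which proves (a).

**User errors.** Choose $S_1\in(S,S_0)$ and put $\delta=1-S/S_1$. Build the code for $S_1$, with $\rho$ so close to 1 that $\zeta=\sqrt{1-\rho}$ satisfies $\zeta\le\min(\epsilon,1/4)$ and $H_b(2\zeta)<\delta\ln2$.

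Restrict the information word to the kernel of a uniformly random binary $\lfloor\delta k\rfloor\times k$ matrix. Union bounds give the following.

- The kernel contains a nonzero word of weight at most $2\zeta k$ with probability at most $e^{kH_b(2\zeta)}2^{-\lfloor\delta k\rfloor}$.
- The row space contains a nonzero word of weight at most $2D$ with probability at most $(k+1)^{2D}2^{-(1-\delta)k}$.

Both bounds vanish as $k\to\infty$, so we can fix a matrix for which neither event occurs. With $\beta$ and $\sigma^2$ unchanged, the subcode has spectral efficiency at least $S$. Each form, and each sum of two different forms, is nonzero of weight at most $2D$, so it does not vanish on the kernel. The subcode is thus projective, and by Lemma 1 the original BP denoiser has the same state evolution on it.

The expected fraction of wrong systematic signs is at most $\zeta^2$. By Markov's inequality, this fraction exceeds $\zeta$ with probability at most $\zeta$. Otherwise the nearest kernel word is the transmitted one. This proves (b). ∎

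### 5.2 Proof of Theorem 1

**A matched profile.** If $P\le P_1$, then $s(1/P+\mathrm{mmse}(s))$ is nondecreasing in $s$ by (5). Equivalently, $(1-\theta q)\gamma(q)$ is nondecreasing in $q$.

Let $\mathcal K$ be the set of sequences $1=\kappa_1\ge\kappa_2\ge\dots\ge0$. It is convex, and compact in the product topology. For $\kappa\in\mathcal K$, put
$$Q_\kappa(q)=\sum_{r\ge1}\theta^r\kappa_rq^{r-1}\in[\theta,P],\qquad f_\kappa=\gamma/Q_\kappa.$$
The function
$$(1-\theta q)Q_\kappa(q)=\theta-\sum_{r\ge2}\theta^r(\kappa_{r-1}-\kappa_r)q^{r-1}$$
is positive and nonincreasing. Hence $f_\kappa$ is nondecreasing. It is integrable by (2), so it is a profile.

It follows that
$$\kappa\mapsto\big(\Phi_1(f_\kappa)/\Phi_r(f_\kappa)\big)_{r\ge1}$$
maps $\mathcal K$ into itself. This map is continuous by dominated convergence, since $f_\kappa\le\gamma/\theta$. By the Schauder–Tychonoff theorem it has a fixed point $\kappa$.

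For $f=f_\kappa$ we get $K_f=Q_\kappa/\Phi_1(f)$, and so $fK_f=\gamma/\Phi_1(f)$. Integrating with (2) and (8) gives
$$\frac1{\Phi_1(f)}=\frac{\ln(1+P)}{2\ln2}.$$
Theorem 2 now gives achievability. The matching upper bound is Theorem 3 with $q\to1$.

**The bound $P_1>7$.** A Gaussian change of measure gives
$$\mathrm{mmse}(s)=e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt sZ)=\frac{e^{-s/2}}{\sqrt{2\pi s}}\int e^{-y^2/(2s)}\,\mathrm{sech}\,y\,dy.\tag{16}$$
The integral increases with $s$, so
$$-\frac d{ds}\big[s\,\mathrm{mmse}(s)\big]\le\frac{s-1}2\,\mathrm{mmse}(s).$$

Recall that $\mathrm{sech}\,y=\mathbb Ee^{-\tau y^2/2}$, where $\tau$ is the exit time of standard Brownian motion from $[-1,1]$. Integrating over $y$ gives $\mathbb E\tau^{-1/2}=\sqrt{\pi/2}$. Since $w\mapsto w/\sqrt{w^2+s}$ is concave for $w>0$, Jensen's inequality yields
$$\mathbb E\,\mathrm{sech}(\sqrt sZ)=\mathbb E(1+s\tau)^{-1/2}\le(1+2s/\pi)^{-1/2}.$$

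Thus $1/P_1$ is at most the maximum over $s>1$ of $\frac{s-1}2e^{-s/2}(1+2s/\pi)^{-1/2}$. The logarithmic derivative of this function is $\frac1{s-1}-\frac12-\frac1{2s+\pi}$, which is positive on $(1,2.3]$. Also $\frac{s-1}2e^{-s/2}\le e^{-3/2}$. Hence
$$1/P_1\le e^{-3/2}(1+4.6/\pi)^{-1/2}<0.1422<1/7.\qquad∎$$

### 5.3 Proof of Corollary 1

For $q_1$ near 1, consider the profile $f_1=f+S_f\,\gamma\,\mathbb 1_{[q_1,1)}$. For each $r$, $\Phi_r(f_1)\to\Phi_r(f)\le1$ as $q_1\to1$.

By (16), $\gamma(q)\le-2\ln(1-q)$, so $\Phi_r(f_1)\le1+2S_f(1+\ln r)$. Consequently $K_{f_1}^\infty\ge S_f\gamma$ on an interval $[q_0,1)$, where $q_0\ge a$ does not depend on $q_1$. On $[0,q_0]$, $K_{f_1}^\infty\to K_f^\infty$ uniformly as $q_1\to1$. For fixed $q_1$, $K_{f_1}\to K^\infty_{f_1}$ uniformly on $[0,q_1]$ as $P\to\infty$.

Letting $P\to\infty$ and then $q_1\to1$, we obtain $f_1K_{f_1}\ge(1-o(1))S_f\gamma$ on $[0,q_1]$. The same holds on $[q_1,1)$, because there $f_1K_{f_1}\ge S_f\gamma\,\theta/\Phi_1(f_1)$. Apply Theorem 2. ∎

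### 5.4 Proof of Theorem 3

For $\mathbf s\in[0,\infty)^d$, let $\mathbf y_{\mathbf s}=(\sqrt{s_j}\,x_j+Z_j)_{j\le d}$, with i.i.d. standard Gaussian $Z_j$. Write $\mathcal I(\mathbf s)=I(\mathbf x;\mathbf y_{\mathbf s})$. Let $\mathbf M(\mathbf s)$ be the error covariance of the posterior mean, with diagonal entries $m_j(\mathbf s)$. Let $\mathrm{rk}\,U$ be the rank of the forms indexed by $U\subset\{1,\dots,d\}$. We use three known facts.

- $\partial\mathcal I/\partial s_j=m_j/2$, and $m_j$ is nonincreasing in $\mathbf s$ [17, 21].
- For any finitely supported input law, $\mathcal I$ is jointly concave in $\mathbf s$ [17].
- In a matroid, a nonnegative vector $\mathbf b$ with $\mathbf b(U)\le\mathrm{rk}\,U$ for all $U$, and equality on the ground set, is a convex combination of indicators of bases [18]. Here $\mathbf b(U)=\sum_{j\in U}b_j$.

**Lemma 4.** *Let $\lambda>0$ and $\epsilon\ge0$. Consider a path of SNR vectors that starts at $\mathbf 0$, has finitely many segments, each raising one coordinate, and ends with all coordinates at least $\lambda$. Along this path, every binary linear code of dimension $k$ satisfies*
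$$\sum_j\int(m_j-\epsilon)_+\,ds_j\ge k\big(2I(\lambda)-\epsilon\lambda\big).$$

For $\epsilon=\mathrm{mmse}(\lambda)$, uncoded transmission gives equality.

*Proof.* **Splitting the increments.** We maintain a vector $\mathbf b$, initially zero, with $\mathbf b(U)\le\lambda\,\mathrm{rk}\,U$ for all $U$. Call $U$ *tight* if equality holds. By submodularity of rank, a union of tight sets is tight, so there is a largest tight set $F$.

While the path raises $s_j$, we *accept* the increment if $j\notin F$, and raise $b_j$ by the same amount. If $j\in F$, we *reject* it. The constraints are preserved, and $F$ only grows.

At the end, $F$ contains every coordinate. Otherwise some $j\notin F$ would have $b_j=s_j\ge\lambda$, making $\{j\}$ tight. The total accepted amount is therefore $\lambda k$. It suffices to prove that
$$\sum_j\int_{\rm accepted}m_j\,ds_j\ge2kI(\lambda).\tag{17}$$

**Reordering.** Let $F_0\subset\dots\subset F_N$ be the successive values of $F$, so that $\mathrm{rk}\,F_0=0$. Let $\mathbf b_i$ be the final $\mathbf b$ restricted to $F_i\setminus F_{i-1}$. Let $R_i$ be the list of increments rejected while $F=F_i$. Form a new path by applying
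$$R_0,\ \mathbf b_1,\ R_1,\ \dots,\ \mathbf b_N,\ R_N.$$

On the old path, all of $\mathbf b_1,\dots,\mathbf b_i$ precede $R_i$. So at each rejected increment, the new SNR vector is at most the old one, and the rejected part of $\sum_j\int m_j\,ds_j$ can only increase. The whole sum equals $2\mathcal I$ at the common endpoint. Hence the accepted part can only decrease, and it is enough to prove (17) on the new path.

**One block.** Just before $\mathbf b_i$ is applied, the SNR vector $\mathbf s$ is supported on $F_{i-1}$. The block therefore contributes
$$2I(\mathbf x;\mathbf y_{\mathbf b_i}\mid\mathbf y_{\mathbf s})\ge2I(\mathbf x;\mathbf y_{\mathbf b_i}\mid\mathbf x_{F_{i-1}}),$$
where the two observations have independent noise. Since $F_{i-1}$ is tight, every $U\subset F_i\setminus F_{i-1}$ satisfies
$$\mathbf b_i(U)\le\lambda\big(\mathrm{rk}(U\cup F_{i-1})-\mathrm{rk}\,F_{i-1}\big).$$
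Equality holds for $U=F_i\setminus F_{i-1}$, since $F_i$ is tight. Thus $\mathbf b_i/\lambda$ is a convex combination of indicators of bases of $F_i$ modulo $F_{i-1}$.

Given $\mathbf x_{F_{i-1}}$, the bits in such a basis are independent and uniform. There are $k_i=\mathrm{rk}\,F_i-\mathrm{rk}\,F_{i-1}$ of them. Concavity, applied to the conditional law, shows that the block contributes at least $2k_iI(\lambda)$. Summing over $i$ proves (17). ∎

**Reduction to a diagonal recursion.** For the given code, define $\mathbf s^{-1}=\mathbf 0$ and
$$s_j^t=\frac1{\beta\big(1/P+m_j(\mathbf s^{t-1})\big)},\qquad t\ge0.$$
This sequence is nondecreasing, by induction. We claim that for any denoisers, $\mathbf x+\boldsymbol\xi^t$ is a degraded version of $\mathbf y_{\mathbf s^t}$.

First,
$$\boldsymbol\Sigma^t\succeq\sigma^2\mathbf I+\beta\,\mathbf M(\mathbf s^{t-1}).\tag{18}$$
For $t=0$ this follows from (3). For $t\ge1$ it follows from the claim for $t-1$, because the posterior mean minimizes the error matrix in the positive semidefinite order.

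Group the coordinates into classes with equal forms. The right side of (18) is block diagonal over these classes, directly for $t=0$ and by Lemma 1 for $t\ge1$. On a class of size $c$ containing $j$, the block is $\sigma^2\mathbf I+\beta m_j\mathbf 1\mathbf 1^{\!\top}$, where $m_j=m_j(\mathbf s^{t-1})$. For this noise covariance, the class average is a sufficient statistic, with SNR
$$\frac c{\sigma^2+c\beta m_j}\le c\,s_j^t.$$
The right side is the SNR of the class average in $\mathbf y_{\mathbf s^t}$. This proves the claim.

**The area bound.** Join $\mathbf s^{-1},\mathbf s^0,\dots,\mathbf s^t$ by raising one coordinate at a time. Between $\mathbf s^{i-1}$ and $\mathbf s^i$ we have $m_j(\mathbf s)\le m_j(\mathbf s^{i-1})$ and $s_j\le s_j^i$. So on this path, $m_j>u$ implies $s_j<1/(\beta(1/P+u))$. With $\epsilon=1-q$, integration over $u$ gives
$$\sum_j\int(m_j-\epsilon)_+\,ds_j\le\frac d\beta\int_{1-q}^1\frac{du}{1/P+u}=-\frac kS\ln(1-\theta q).$$

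Extend the path until every coordinate is at least $\lambda=\gamma(q)$. The extension adds at most twice its gain in $\mathcal I$, and hence at most $2H(\mathbf x\mid\mathbf y_{\mathbf s^t})$. Lemma 4 and (2) now give
$$k\int_0^q\gamma\le-\frac kS\ln(1-\theta q)+2H(\mathbf x\mid\mathbf y_{\mathbf s^t}).$$
By degradation and the bitwise Fano inequality,
$$H(\mathbf x\mid\mathbf y_{\mathbf s^t})\le H(\mathbf x\mid\mathbf x+\boldsymbol\xi^t)\le kH_b(p).$$
This proves (10). If $S>\overline S(P)$, then (10) bounds $p$ away from zero, uniformly over codes, denoisers, iterations and larger values of $S$. The user error rate is at least $p$, so $S_{\rm lin}(P)\le\overline S(P)$. ∎

## 6 Discussion and future directions

For $P\le P_1$ and large payloads, the scheme of [1] loses nothing by using i.i.d. signatures, one shared linear code and BP within the girth. The decoding wave that [1] obtains from coupled signatures can be produced inside the outer code. At high SNR, Theorem 3 shows that no linear code reaches the Shannon limit with this decoder.

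The largest spectral efficiency at which linear codes attain the Shannon limit remains open. Numerically, our bounds place it between 1.72 and 2.20 bits. Letting the law of $\alpha_j$ in Lemma 3 depend on $\Pi_{j-1}$ may raise the lower bound.

The construction is an existence result. Its degrees, iteration counts and lengths are very large, and it gives no guarantee at the payloads of a few hundred bits simulated in [1]. Condition (11) is linear in the masses $w_c$, so small schedules could be optimized by linear programming.

## References

[1] X. Liu, K. Hsieh and R. Venkataramanan, "Coded many-user multiple access via approximate message passing," arXiv:2402.05625.

[2] Y. Polyanskiy, "A perspective on massive random-access," *Proc. ISIT*, 2017.

[3] I. Zadik, Y. Polyanskiy and C. Thrampoulidis, "Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities," *Proc. ISIT*, 2019.

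[4] G. Caire, R. Müller and T. Tanaka, "Iterative multiuser joint decoding: optimal power allocation and low-complexity implementation," *IEEE Trans. Inf. Theory*, 2004.

[5] D. Truhachev and C. Schlegel, "Coupling data transmission for multiple-access communications," arXiv:1209.5785.

[6] K. Hsieh, C. Rush and R. Venkataramanan, "Near-optimal coding for many-user multiple access channels," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[7] K. Bhattad and K. Narayanan, "An MSE-based transfer chart for analyzing iterative decoding schemes using a Gaussian approximation," *IEEE Trans. Inf. Theory*, 2007.

[8] L. Liu, C. Liang, J. Ma and L. Ping, "Capacity optimality of AMP in coded systems," *IEEE Trans. Inf. Theory*, 2021.

[9] X. Wang, C. Liang, L. Ping and S. ten Brink, "Achievable rate region for iterative multi-user detection via low-cost Gaussian approximation," *IEEE Trans. Wireless Commun.*, 2020.

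[10] H. Yan, L. Liu, Y. Liu, B. Çakmak and G. Caire, "Capacity-region-achieving sparse regression codes for MIMO multiple-access channels," arXiv:2604.11062.

[11] A. Yedla, P. Nguyen, H. Pfister and K. Narayanan, "Universal codes for the Gaussian MAC via spatial coupling," *Proc. Allerton*, 2011.

[12] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[13] O. Etesami and A. Shokrollahi, "Raptor codes on binary memoryless symmetric channels," *IEEE Trans. Inf. Theory*, 2006.

[14] S. Kudekar, T. Richardson and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, 2013.

[15] V. Aref and R. Urbanke, "Universal rateless codes from coupled LT codes," *Proc. ITW*, 2011.

[16] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly*, 1967.

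[17] M. Payaró and D. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[18] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[19] U. Erez, O. Ordentlich and S. Shamai, "Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining," arXiv:2401.14710.

[20] H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208.

[21] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[22] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Information and Inference*, 2013.
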